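# Can More Views Remove Kernel Bias? Minimax Limits of Multi-View Kernel Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Rácz and Liu pretrain knowledge graph embeddings by multi-view kernel PCA. Their error bound has a fluctuation term, which averages over the views, and a kernel bias, which does not. We ask whether any estimator can avoid this bias when $S$ views on $N$ entities share their leading eigenvector.

For smooth inner-product kernels that are positive and have nonzero second derivative at some admissible positive argument, none can. Under their class of unknown heteroskedastic noise, with $N\gtrsim S\log S$, the bias-plus-fluctuation bound with optimized weights is the minimax rate, up to an additive $O(N^{-2})$.

For the Gaussian kernel $e^{-\tau\|u-u'\|^2}$ with known noise $N(0,\sigma^2I_m/m)$ in fixed dimension $m\ge2$, there is a sharp transition in $\kappa=2\tau\sigma^2/m$. Under their moment condition on the signals, the minimax risk is $S^{-\min\{1,1/\kappa\}+o(1)}$ when $N\ge S\log^9S$. When $N\ge4$ is fixed, it is $O(1/S)$ if and only if $\kappa<1$.

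The large-$N$ lower bounds extend to downstream prediction by any learner, until the number of labels per entity reaches the inverse of the pretraining error.

## 1 Introduction

Side information about the entities of a knowledge graph (KG) often comes from many sources, such as a network of hospitals with few patients each. Zhang, Rácz and Liu [2026], henceforth ZRL, combine such views by kernel principal component analysis (KPCA) and train relation-wise networks on the resulting coordinates. They assume that the noiseless kernel matrices of all views have the same leading eigenspace.

Their main pretraining theorem bounds the squared subspace error by a multiple of $\mathcal B(w)^2+\mathcal V(w)$, where $w$ is the vector of view weights. For a nonlinear kernel and $S$ views of dimension $m$, this is of order

$$
\frac1{m^2}+\frac1{Sm},
$$

apart from a diagonal correction. The first term is the kernel bias. Once $S$ exceeds $m$, more views no longer improve the order of the guarantee, and the same floor appears in their end-to-end risk bound.

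It is not clear that this floor belongs to the problem. An estimator may use all the raw data, and the shared eigenspace imposes about $N$ exact equations on every view. A lower bound must respect all these equations, so it cannot perturb the signals freely.

We answer the question for both nonlinear kernel families of ZRL. All our lower bounds concern a one-dimensional shared eigenspace with a constant eigengap.

**(i) With unknown noise, the bias is unavoidable.** Theorem 1 covers smooth inner-product kernels that are positive and curved at some point, under the noise class of ZRL, with $N\gtrsim S\log S$. For every profile of view dimensions $m_s\ge2$, the optimized bound is minimax up to $O(N^{-2})$. For equal views and $N\ge m$, the rate is exactly $m^{-2}+(Sm)^{-1}$.

**(ii) With known isotropic Gaussian noise, there is a critical bandwidth.** For the Gaussian kernel in fixed dimension $m\ge2$ and $N\ge S\log^9S$, Theorem 2 gives the minimax exponent $\min\{1,m/(2\tau\sigma^2)\}$. KPCA with a deconvolved kernel attains it. Theorem 3 shows that for fixed $N\ge4$ the parametric rate is possible exactly when $2\tau\sigma^2<m$. This is twice the range in which the kernel entries have unbiased estimators of finite variance.

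**(iii) Fine-tuning does not escape the large-$N$ bounds.** With $n$ labeled triples, Corollary 4 shows that every learner pays the smaller of the pretraining rate and $N/n$, up to a factor $S^{o(1)}$ in the Gaussian case.

## 2 Related Work

**Noisy kernel matrices.** El Karoui [2010] studied information-plus-noise kernel matrices and showed that, to first order in high dimension, spherical noise preserves the eigenspaces of the Gaussian kernel. Ding and Ma [2022], Aishima [2026] and Ding, Shen and Wu [2026] analyze particular spectral procedures under related models. ZRL give the multi-view bound from which we start. Our lower bounds apply to all estimators as the number of views grows.

**Shared subspaces.** Fan et al. [2019] study the bias of averaged local eigenspaces. Yang and Ma [2025] exhibit an error of certain spectral methods that persists as views are added. Agterberg [2026] and Song, Yang and Ma [2026] prove minimax results for common subspaces. These models are linear. The obstruction here comes from the nonlinearity of the kernel, and we know of no earlier minimax result for it.

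**Measurement error.** The signals are incidental parameters in the sense of Neyman and Scott [1948], and we use several ideas from the measurement error literature. Unbiased estimation of functions of a normal mean is treated by Stefanski [1989], and deconvolution kernels by Stefanski and Carroll [1990]. Exponents equal to a ratio of Gaussian widths are familiar for linear functionals in deconvolution [Matias and Taupin, 2004; Butucea and Comte, 2009]. The new point in Theorem 2 is that such an exponent remains necessary when the target is exactly the same in every view.

Butucea and Taupin [2008] multiply an estimating criterion by a weight that makes it easier to deconvolve, and they ask when the parametric rate is attainable. Theorem 3 uses their device and finds its exact limit in our model. Its lower bound follows the zero-information approach of van der Vaart [1991]. The uniqueness set that arises is related to those of Ascensi, Lyubarskii and Seip [2009].

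**Pretraining theory.** Liu, Cai and Li [2024] bound the risk of neural KG models with fixed or trainable embeddings. Ge et al. [2024] bound the risk of two-stage learning in latent variable models. Corollary 4 is a converse for the pretraining term of ZRL.

## 3 The Estimation Framework

### 3.1 The shared-eigenspace model

For views $s\in[S]$ and entities $j\in[N]$, we observe

$$
u_{s,j}=v_{s,j}+\sigma_{s,j}\,\varepsilon_{s,j}/\sqrt{m_s}\in\mathbb R^{m_s}.
$$

The signals $v_{s,j}$ are deterministic. The noise vectors are independent, and identically distributed within each view.

Given a kernel $k$, put $K_s^{\rm sig}(j,j')=k(v_{s,j},v_{s,j'})/N$, and define $K_s^{\rm obs}$ in the same way from the observations. As in ZRL, we assume that some $Z\in\mathbb R^{N\times d}$ with orthonormal columns satisfies, for every $s$,

$$
K_s^{\rm sig}=Z\Lambda_sZ^\top+R_s,\qquad R_sZ=0,\qquad
\lambda_{\min}(\Lambda_s)-\|R_s\|_{\rm op}\ge\gamma>0. \tag{3.1}
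$$

The minimax risk over a class $\mathcal P$ of such models is

$$
\mathfrak R(\mathcal P)=\inf_{\widehat Z}\sup_{\mathcal P}\ \mathbb E\|\sin\Theta(\widehat Z,Z)\|_F^2 .
$$

The infimum is over all estimators based on the raw observations. Weighted KPCA returns the top $d$ eigenvectors of $\sum_sw_sK_s^{\rm obs}$, for $w$ in the probability simplex $\Delta_S$.

### 3.2 KPCA with a deconvolved kernel

The Gaussian kernel has the representation $e^{-\tau\|h\|^2}=\mathbb E_\omega\cos(\omega^\top h)$, where $\omega\sim N(0,2\tau I_m)$. When the noise is $N(0,\eta^2I_m)$, its effect can be inverted at low frequencies.

> **Algorithm 1 (Deconvolved multi-view KPCA).**
>
> 1. Set $\widehat k(u,u')=\mathbb E_\omega\big[\mathbf 1\{\eta^2\|\omega\|^2\le\log S\}\,e^{\eta^2\|\omega\|^2}\cos(\omega^\top(u-u'))\big]$.
> 2. Form $\widehat K(j,j')=(NS)^{-1}\sum_s\widehat k(u_{s,j},u_{s,j'})$.
> 3. Return the top $d$ eigenvectors of $\widehat K$.

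## 4 Theoretical Results

All proofs are in Appendix A.

### 4.1 Inner-product kernels with unknown noise

**Assumptions.** Let $k(u,u')=f(u^\top u')$, where $f\in C^3(\mathbb R)$ has bounded first three derivatives. Fix dimensions $m_s\ge2$ and noise bounds $0<\sigma_s\le\bar\sigma$. The class $\mathcal P_{\rm ip}$ consists of the models that satisfy (3.1) with $d=1$, have $\|v_{s,j}\|^2\le B$ and $|\sigma_{s,j}|\le\sigma_s$, and have centered noise with

$$
\mathbb E\|\varepsilon_{s,j}\|^2\le m_s,\qquad
\mathbb P\{|F(\varepsilon_{s,j})-\mathbb EF(\varepsilon_{s,j})|>r\}\le2e^{-r^2/2}
$$

for all 1-Lipschitz $F$ and all $r>0$. This is the inner-product regime of ZRL with its constants fixed.

Write $\eta_s^2=\sigma_s^2/m_s$. In this regime both the Taylor bias and the fluctuation variance of view $s$ in ZRL are of order $\eta_s^2$. Their optimized bound, without its diagonal correction, is therefore of order

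$$
\mathcal E_*=\min_{w\in\Delta_S}\Big\{\Big(\sum_sw_s\eta_s^2\Big)^2+\sum_sw_s^2\eta_s^2\Big\}.
$$

**Theorem 1 (The kernel bias is necessary).** *Suppose that $f(t_0)>\gamma$ and $f''(t_0)\ne0$ for some $t_0\in(0,B)$. There are constants $c,C>0$, depending only on $(f,B,\gamma,\bar\sigma)$, such that whenever $N\ge CS\log(2S)$,*

$$
c\,\mathcal E_*\le\mathfrak R(\mathcal P_{\rm ip})\le C(\mathcal E_*+N^{-2}).
$$

*Weighted KPCA attains the upper bound.*

Only the values of $f$ on $[-B,B]$ affect the target. For small enough $\gamma$, the theorem therefore covers $\tanh t$, $e^t$ and $(1+t)^p$ with integer $p\ge2$, after modification outside that interval where needed.

**Rates and view weighting.** If $m_s=m$, $\sigma_s=1$ and also $N\ge m$, then

$$
\mathfrak R(\mathcal P_{\rm ip})\asymp\frac1{Sm}+\frac1{m^2}.
$$

Thus, in this range, $M=Sm$ features yield the rate $1/M$ exactly when they are spread over $O(\sqrt M)$ views.

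For unequal views, rate-optimal weights are

$$
w_s^*\propto\frac{(t_*-\eta_s^2)_+}{\eta_s^2},
\qquad\text{where }t_*>0\text{ solves }\sum_s\frac{(t_*-\eta_s^2)_+^2}{\eta_s^2}=1. \tag{4.1}
$$

Weights of this type are standard in linear estimation with bounded bias [Donoho, 1994]. Unlike inverse-variance weights, they discard every view with $\eta_s^2\ge t_*$.

### 4.2 Gaussian kernels with known noise

**Assumptions.** Let $k(u,u')=e^{-\tau\|u-u'\|^2}$ and $m_s=m\ge2$. The added noise is $N(0,\eta^2I_m)$, where $\eta^2=\sigma^2/m>0$ is known. The class $\mathcal P_{\rm g}$ consists of the models that satisfy (3.1) with $d=1$ and

$$
\frac1N\sum_j\|v_{s,j}-a_s\|^6\le B^3\quad\text{for some }a_s\in\mathbb R^m .
$$

This is the Gaussian regime of ZRL with identity covariance. We fix $m,\tau,\sigma$, $B>0$ and $\gamma\in(0,1)$, let $S\to\infty$, and put

$$
\kappa=2\tau\eta^2=2\tau\sigma^2/m .
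$$

**Theorem 2 (Minimax exponent with many entities).** *Uniformly over $N\ge S\log^9S$,*

$$
\mathfrak R(\mathcal P_{\rm g})\asymp S^{-1}\quad\text{if }\kappa<1,
\qquad
\mathfrak R(\mathcal P_{\rm g})=S^{-1/\kappa+o(1)}\quad\text{if }\kappa\ge1 .
$$

*Moreover, under (3.1) with any $d$ and for all $N\ge S\ge3$, Algorithm 1 satisfies*

$$
\mathbb E\|\sin\Theta(\widehat Z,Z)\|_F^2\le\frac{Cd}{\gamma^2}\times
\begin{cases}(1-\kappa)^{-m}S^{-1},&\kappa<1,\\ (\log S)^mS^{-1/\kappa},&\kappa\ge1,\end{cases}
\tag{4.2}
$$

*where $C$ is an absolute constant.*

The lower bound for $\kappa\ge1$ places a vanishing fraction of the entities far from the rest, as the moment condition allows. The next theorem finds an obstruction with bounded signals and as few as four entities.

**Theorem 3 (Sharp threshold with a fixed entity set).** *Fix $N\ge4$. If $\kappa<1$, then $\mathfrak R(\mathcal P_{\rm g})\asymp S^{-1}$, with constants that may depend on $N$. If $\kappa\ge1$, then $S\,\mathfrak R(\mathcal P_{\rm g})\to\infty$.*

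**What the shared eigenspace gains.** A kernel entry has an unbiased estimator of finite variance exactly when $\kappa<1/2$ (Remark 1). The eigenspace is easier to estimate because it is unchanged when each $K_s^{\rm sig}$ is multiplied by a positive weight, even one that depends on the unobserved signals. A suitable weight doubles the admissible range of $\kappa$. Theorem 3 shows that nothing extends it further.

### 4.3 End-to-end lower bound

**Assumptions.** Consider the models in $\mathcal P$ for which $z=\sqrt NZ$ has entries in $(0,2]$. In addition to the views, we observe $n$ independent uniform triples $X_i=(h_i,r_i,t_i)$ with labels

$$
Y_i=f^\star(X_i)+N(0,1),\qquad f^\star(h,r,t)=\alpha z(h),\quad\alpha\in(0,1].
$$

These scores satisfy the supervised assumptions of ZRL for every smoothness index, with perfect alignment. Let $\mathfrak R_n(\mathcal P)$ be the minimax value of $\mathbb E\|\widehat f-f^\star\|_P^2$, where $P$ is uniform on triples and $\widehat f$ may be any function of both samples.

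**Corollary 4.** *Under the conditions of Theorem 1,*

$$
\mathfrak R_n(\mathcal P_{\rm ip})\ge c\min\{\mathcal E_*,N/n\}.
$$

*As $S\to\infty$ with $N\ge S\log^9S$,*

$$
\mathfrak R_n(\mathcal P_{\rm g})\ge S^{-o(1)}\min\{S^{-\min\{1,1/\kappa\}},N/n\}.
$$

For equal inner-product views, the term $m^{-2}$ in the end-to-end bound of ZRL is therefore necessary whenever $n\lesssim Nm^2$. This holds even for a linear score and with unrestricted fine-tuning.

## 5 Discussion

**Interpreting the bias.** In Theorem 1, an entity that moves along a curved level set of the eigenfunction looks the same as a noisy entity at the midpoint of a chord. The two have different coordinates, and repeated observations of that entity alone cannot separate them. Known Gaussian noise removes this exact ambiguity. A sharp kernel can still detect spatial frequencies that the noise nearly erases, and this produces the exponent in Theorem 2.

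**Limitations and future directions.** The hard noise in Theorem 1 is anisotropic and heteroskedastic, so the theorem does not settle smaller noise classes. The Gaussian upper bounds require the noise level. We do not determine the rate when $N$ grows more slowly than $S$, or how fast $S\,\mathfrak R$ diverges in Theorem 3. The optimal dependence on $d$ and $\gamma$ is also left open.

## Appendix A. Proofs

### A.1 Two tools

We use the following form of the Davis–Kahan theorem [Yu, Wang and Samworth, 2015]. If $Z$ and $\widehat Z$ span the top $d$ eigenspaces of symmetric matrices $K$ and $K+E$, and $\lambda_d(K)-\lambda_{d+1}(K)\ge\gamma$, then

$$
\|\sin\Theta(\widehat Z,Z)\|_F\le2\gamma^{-1}\min\{\sqrt d\,\|E\|_{\rm op},\|E\|_F\}. \tag{A.1}
$$

By (3.1), this applies to $K=\sum_sw_sK_s^{\rm sig}$ whenever $w_s\ge0$ and $\sum_sw_s\ge1$.

The second tool randomizes the signals while keeping the eigenvector exactly shared. Fix a set $A\subset[N]$ of $2n_0$ entities, called *probes*. Choose $T\subset A$ uniformly among the subsets of size $n_0$. Probes in $T$ have type 1, and the other probes have type 0.

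For each view $s$ and type $b$, fix a noise law and a set $O_{s,b}\subset\mathbb R^{m_s}$ whose size is at most $L$ and divides $n_0$. Assign the probes of type $b$ to points of $O_{s,b}$ uniformly at random, subject to using every point equally often. Do this independently for each $(s,b)$. The assigned points are the signals, and independent noise is then added. Let $P_{s,b}$ be the law of the observation of one such probe. Outside $A$, the signals and noise laws are fixed.

**Lemma 5 (Hidden partition).** *Suppose that every realization belongs to $\mathcal P$. Suppose also that $z=\sqrt NZ\in(0,2]^N$ is fixed outside $A$ and equals a fixed number $z_b$ on the probes of type $b$. Put $\Delta=|z_1-z_0|>0$. If there are laws $Q_s$ with*

$$
\frac{LS\log(n_0+1)}{n_0}+\sum_s\max_b{\rm KL}(P_{s,b}\|Q_s)\le\frac1{32}, \tag{A.2}
$$

*then*

$$
\mathfrak R(\mathcal P)\ge\frac{n_0\Delta^2}{16N},\qquad
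\mathfrak R_n(\mathcal P)\ge\frac{n_0}{8N}\min\Big\{\Delta^2,\frac N{4n}\Big\}.
$$

*Proof.* Let $P_T^s$ be the joint law of the probe observations in view $s$ given $T$. Let $\widetilde P_T^s$ be the law obtained from independent uniform assignments, without the balance constraint.

For each type, the balanced count vector is the most likely of at most $(n_0+1)^L$ count vectors. Hence $P_T^s\le(n_0+1)^{2L}\widetilde P_T^s$. The two laws have the same one-probe marginals, and $\widetilde P_T^s$ is a product. Therefore

$$
\begin{aligned}
{\rm KL}(P_T^s\|Q_s^{\otimes A})
&={\rm KL}(P_T^s\|\widetilde P_T^s)+n_0\sum_b{\rm KL}(P_{s,b}\|Q_s)\\
&\le2L\log(n_0+1)+2n_0\max_b{\rm KL}(P_{s,b}\|Q_s).
\end{aligned}
$$

By (A.2), the sum over views is at most $n_0/16$.

For the labels, choose $\alpha$ so that $\alpha^2\Delta^2=\min\{\Delta^2,N/(4n)\}$. Their divergence from the law in which every probe has coordinate $z_0$ is $n(n_0/N)\alpha^2\Delta^2/2\le n_0/8$. The mutual information between $T$ and all the data is thus at most $3n_0/16$.

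The entropy of $T$ is at least $2n_0\log2-\log(2n_0+1)$, and (A.2) gives $\log(2n_0+1)\le n_0/16$. So the conditional entropy of $T$ is at least $2n_0(\log2-1/8)$.

Suppose a classifier mislabels an expected fraction $\bar e$ of the probes. Fano's inequality for each probe, followed by concavity, bounds the conditional entropy by $2n_0\mathsf h(\bar e)$, where $\mathsf h$ is binary entropy. Since $\log2-1/8>\mathsf h(1/4)$, every classifier makes at least $n_0/2$ errors in expectation.

Given a unit vector $\widehat Z$, classify probe $j$ by whichever of $z_0,z_1$ is closer to $\sqrt N|\widehat Z(j)|$. Each error contributes at least $\Delta^2/(4N)$ to $\||\widehat Z|-Z\|^2$, which is at most $2\sin^2\Theta(\widehat Z,Z)$. This proves the first bound.

Given $\widehat f$, average $\widehat f(j,r,t)$ over $(r,t)$ and round it to $\alpha z_0$ or $\alpha z_1$. By Jensen's inequality, each error contributes at least $\alpha^2\Delta^2/(4N)$ to the prediction loss. This proves the second bound. ∎

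In all constructions below, signals lie in the first two coordinates and kernel matrices have positive entries. The leading eigenvector is then the unique positive one. It is invariant under every permutation of the entities that preserves the matrix.

### A.2 Proof of Theorem 1 (inner-product kernels)

**Step 1: Upper bound.** We follow the decomposition of ZRL, but measure the diagonal in operator norm. The concentration assumption gives ${\rm Cov}(\varepsilon_{s,j})\preceq CI$ and ${\rm Var}\|\varepsilon_{s,j}\|^2\le Cm_s$. Hence $X=u_{s,j}^\top u_{s,j'}$ has variance at most $C\eta_s^2$. Since $f'$ and $f''$ are bounded,

$$
|\mathbb Ef(X)-f(\mathbb EX)|\le C\eta_s^2,\qquad{\rm Var}f(X)\le C\eta_s^2 .
$$

Also, $\mathbb EX-v_{s,j}^\top v_{s,j'}$ vanishes for $j\ne j'$ and lies in $[0,\bar\sigma^2]$ for $j=j'$. It follows that

$$
\|\mathbb EK_s^{\rm obs}-K_s^{\rm sig}\|_{\rm op}\le C(\eta_s^2+N^{-1}),\qquad
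\mathbb E\|K_s^{\rm obs}-\mathbb EK_s^{\rm obs}\|_F^2\le C\eta_s^2 .
$$

Independence across views and (A.1) give the upper bound.

**Step 2: The optimal weights.** Let $H=\sum_s(t_*-\eta_s^2)_+/\eta_s^2$ be the normalizer in (4.1). The equation for $t_*$ gives

$$
\sum_s(w_s^*)^2\eta_s^2=H^{-2},\qquad\sum_sw_s^*\eta_s^2=t_*-H^{-1}\ge0 .
$$

So the objective defining $\mathcal E_*$ is at most $t_*^2$ at $w^*$. It suffices to prove $\mathfrak R\ge ct_*^2$. The same equation also gives

$$
t_*\le\bar\sigma^2+\bar\sigma,\qquad
\sum_{s:\ \eta_s^2<t_*/2}\eta_s^{-2}\le4t_*^{-2}. \tag{A.3}
$$

**Step 3: Two configurations with the same eigenvector.** After moving $t_0$ slightly, we may assume that $f'(t_0)\ne0$. Put $x_0=\sqrt{t_0}$ and $n_0=2\lfloor N/8\rfloor$. Divide the entities into three classes.

- Class 0 is $A\setminus T$, plus one fixed entity outside $A$ if $N$ is odd. It sits at $(\xi_0,0)$.
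- Class 1 is $T$, divided equally between $(\xi_1,a)$ and $(\xi_1,-a)$.
- Class 2 is the remainder, divided equally between $(x_0,y_0)$ and $(x_0,-y_0)$.

The class proportions $p=(p_0,p_1,p_2)$ tend to $(1/4,1/4,1/2)$ as $N\to\infty$. We work near this value and near $\xi=\xi^\circ:=(x_0,x_0)$, $a=y_0=0$. There all kernel values are close to $f(t_0)$. Hence the separation exceeds $\gamma$, the signal bound holds, and all entries of $z$ are close to 1.

By reflection symmetry, $z$ takes a single value $z_i$ on class $i$. These values satisfy $\lambda z_i=\sum_l\bar k_{il}p_lz_l$, where $\bar k$ is symmetric and

$$
\bar k_{00}=f(\xi_0^2),\qquad\bar k_{01}=f(\xi_0\xi_1),\qquad\bar k_{02}=f(\xi_0x_0),
$$

$$
\bar k_{11}=\tfrac12\sum_\pm f(\xi_1^2\pm a^2),\quad
\bar k_{12}=\tfrac12\sum_\pm f(\xi_1x_0\pm ay_0),\quad
\bar k_{22}=\tfrac12\sum_\pm f(x_0^2\pm y_0^2).
$$

The map $\Phi(\xi,a)=(z_0/z_2,z_1/z_2)$ is jointly $C^3$ in $(\xi,a,y_0,p)$ and even in $a$. From the identity

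$$
\frac{z_i}{z_2}-1=\frac{\sum_l(\bar k_{il}-\bar k_{2l})p_lz_l}{\sum_l\bar k_{2l}p_lz_l},
$$

its derivative in $\xi$ at the base point is $\mu I_2$, where $\mu=x_0f'(t_0)/f(t_0)\ne0$.

Shrink the neighborhood so that $\|D_\xi\Phi-\mu I_2\|_{\rm op}\le|\mu|/2$ on it, and fix a small $y_0>0$. Evenness gives $\Phi(\xi^\circ,a)-\Phi(\xi^\circ,0)=O(a^2)$. For small $a$, the inverse function theorem then provides $\xi(a)$ with

$$
\Phi(\xi(a),0)=\Phi(\xi^\circ,a),\qquad\|\xi(a)-\xi^\circ\|\le Ca^2, \tag{A.4}
$$

uniformly in $p$. Thus the configurations $(\xi^\circ,a)$ and $(\xi(a),0)$ have exactly the same leading eigenvector.

In the first configuration, $\bar k_{10}=\bar k_{00}$ and $\bar k_{11}-\bar k_{01}=O(a^4)$. Consequently

$$
\lambda(z_1-z_0)=\tfrac12p_2z_2f''(t_0)y_0^2a^2+O(a^3),
$$

and $\Delta\ge ca^2$ for small $a>0$.

**Step 4: Hiding the partition.** Set $a^2=\epsilon t_*$ for a small constant $\epsilon\le1/2$. By (A.3), $a$ is then small enough for Step 3.

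In a view with $\eta_s^2\ge a^2$, use the configuration $(\xi^\circ,a)$. Let $\varepsilon_{s,j}=\pm e_2$ with equal probabilities. This law is admissible because $|F-\mathbb EF|\le1$ for 1-Lipschitz $F$, and $2e^{-1/2}>1$. Take $\sigma_{s,j}=a\sqrt{m_s}\le\sigma_s$ on $A\setminus T$, and zero elsewhere. Then both $P_{s,0}$ and $P_{s,1}$ are uniform on $\{(x_0,\pm a)\}$. Let $Q_s$ be this common law.

In a view with $\eta_s^2<a^2$, use the configuration $(\xi(a),0)$ with standard Gaussian $\varepsilon_{s,j}$ and $\sigma_{s,j}=\sigma_s$. For $Q_s=N(x_0e_1,\eta_s^2I)$, (A.4) gives ${\rm KL}(P_{s,b}\|Q_s)\le Ca^4/\eta_s^2$. By (A.3), these divergences sum to at most $4C\epsilon^2$.

Choose $\epsilon$ so that this sum is at most $1/64$. With $L=2$, the first term of (A.2) is also at most $1/64$ when $N\ge CS\log(2S)$ and $C$ is large. Lemma 5 applies with $n_0\asymp N$ and $\Delta\ge ct_*$. ∎

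### A.3 Proof of Theorem 2 (Gaussian kernel, many entities)

**Step 1: Upper bound.** Put $\beta_\omega=e^{\eta^2\|\omega\|^2/2}$, and define $N\times S$ matrices

$$
F_\omega(j,s)=e^{i\omega^\top v_{s,j}},\qquad
\widehat F_\omega(j,s)=\beta_\omega e^{i\omega^\top u_{s,j}} .
$$

Then

$$
\bar K:=\frac1S\sum_sK_s^{\rm sig}=\frac{\mathbb E_\omega[F_\omega F_\omega^*]}{NS},\qquad
\widehat K=\frac{\mathbb E_\omega[\mathbf 1\{\beta_\omega\le\sqrt S\}\widehat F_\omega\widehat F_\omega^*]}{NS}.
$$

For fixed $\omega$, the entries of $\Xi_\omega=\widehat F_\omega-F_\omega$ are independent, centered and bounded by $2\beta_\omega$. Apply the norm bound for matrices with independent sub-Gaussian entries [Vershynin, 2018, Theorem 4.4.5] to the real and imaginary parts. It gives

$$
(\mathbb E\|\Xi_\omega\|_{\rm op}^4)^{1/4}\le C\beta_\omega(\sqrt N+\sqrt S)\le2C\beta_\omega\sqrt N .
$$

Also $\|F_\omega\|_{\rm op}\le\sqrt{NS}$. A retained frequency therefore contributes an operator-norm error whose $L^2$ norm is at most $C(\beta_\omega/\sqrt S+\beta_\omega^2/S)\le2C\beta_\omega/\sqrt S$. A discarded frequency contributes at most 1.

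For any $\nu\in(0,1]$ with $\nu\kappa<1$, Minkowski's inequality now gives

$$
(\mathbb E\|\widehat K-\bar K\|_{\rm op}^2)^{1/2}
\le C\,\mathbb E_\omega\min\{1,\beta_\omega/\sqrt S\}
\le CS^{-\nu/2}(1-\nu\kappa)^{-m/2}.
$$

Take $\nu=1$ if $\kappa<1$, and $\nu=(1-1/\log S)/\kappa$ otherwise. Then (A.1) yields (4.2).

**Step 2: The parametric lower bound.** Each $K_s^{\rm sig}$ is positive semidefinite with trace one. Its separation is therefore at least $2\lambda-1$, where $\lambda\le1$ is its largest eigenvalue.

Take $n_0=\lfloor N/4\rfloor$ and $h=\eta/\sqrt{32S}$. Put the probes of type $b$ at $(x_0+bh,0)$ and all other entities at the origin. For a small fixed $x_0>0$ and large $S$, this model lies in $\mathcal P_{\rm g}$ and all entries of $z$ are close to 1.

In the eigenvector equation, the origin contributes at least $ch$ to $\lambda(z_0-z_1)$, and the probes contribute $O(h^2)$. Thus $\Delta\ge c'h$. Lemma 5, with $L=1$ and $Q_s=P_{s,0}$, gives $\mathfrak R\ge c/S$.

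**Step 3: Interlaced polygons.** Fix $\epsilon>0$, write $\ell=\log S$, and set

$$
R=\lceil\ell^{3/4}\rceil,\qquad
L=\lceil(1+\epsilon)R\sqrt\ell/\eta\rceil,\qquad
n_0=L\Big\lfloor\frac N{LR^8}\Big\rfloor,\qquad
p=\frac{n_0}N\asymp R^{-8}.
$$

Identify the first two coordinates with $\mathbb C$, and let $O(r)=\{re^{2\pi il/L}:0\le l<L\}$. For each $r=1,\dots,R$, place $n_0$ fixed entities evenly on $O(r)$. For the probes, take

$$
O_{s,0}=O(R),\qquad O_{s,1}=e^{i\pi/L}O(R).
$$

Put all remaining entities at the origin.

The sixth moment is at most $(R+2)pR^6=o(1)$. The entities at the origin give $\lambda\ge1-(R+2)p=1-o(1)$. By rotational symmetry, $z$ is constant on each polygon, and its values do not depend on $T$ or on the assignments. So every realization lies in $\mathcal P_{\rm g}$ for large $S$.

The eigenvector equation and Cauchy–Schwarz give $z(j)\le1/\lambda\le2$. Since $\|z\|^2=N$, the value at the origin is at least $1/2$. Each point of $O(r)$ is at distance one from a point of $O(r-1)$ that carries a fraction at least $p/L$ of the entities. Iterating the eigenvector equation outward gives

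$$
z_0\ge\tfrac12(pe^{-\tau}/L)^R=S^{-o(1)}. \tag{A.5}
$$

**Step 4: Separation of the types.** Let $I_k$ be the modified Bessel functions, so that $e^{x\cos\theta}=\sum_{k\in\mathbb Z}I_k(x)e^{ik\theta}$. For $x>0$ and integers $k\ge0$, Amos [1974] gives

$$
e^{-\operatorname{arsinh}((k+1)/x)}\le I_{k+1}(x)/I_k(x)\le e^{-\operatorname{arsinh}(k/x)}.
$$

Multiply these bounds and use $t/(1+t)\le\operatorname{arsinh}t\le t$. For $k\ge1$ we obtain

$$
\frac{I_L(x)}{I_0(x)}\ge e^{-L(L+1)/(2x)},\qquad
\frac{I_{kL}(x)}{I_0(x)}\le\rho(x)^k,\quad
\rho(x):=e^{-L(L-1)/(2(x+L))}. \tag{A.6}
$$

The average kernel value between $Re^{i\theta}$ and $O(r)$ is

$$
e^{-\tau(R^2+r^2)}\sum_{k\in\mathbb Z}I_{kL}(2\tau Rr)e^{ikL\theta}.
$$

Its value at $\theta=0$ minus its value at $\theta=\pi/L$ is

$$
D(r)=4e^{-\tau(R^2+r^2)}\sum_{k\ge1\text{ odd}}I_{kL}(2\tau Rr)\in[0,1].
$$

Subtract the eigenvector equations of the two probe types. The origin contributes zero, and each inner polygon contributes a nonnegative amount. The polygon $O(R)$ has mass $2p$, and its rotation has mass $p$. Therefore

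$$
\lambda(z_0-z_1)\ge pD(R)(2z_0-z_1).
$$

Since $0<\lambda-pD(R)\le1$, rearranging gives $\Delta\ge pD(R)z_0$.

Now $L(L+1)/(4\tau R^2)=((1+\epsilon)^2+o(1))\,\ell/(2\kappa)$, and $e^{-x}I_0(x)\ge cx^{-1/2}$ for $x\ge1$. Together with (A.5) and (A.6), this yields

$$
\Delta^2\ge S^{-(1+\epsilon)^2/\kappa-o(1)}. \tag{A.7}
$$

**Step 5: Closeness of the observations.** Only the first two coordinates carry information. There the density $q_b$ of $P_{s,b}$ at $re^{i\theta}$ is a radial factor, common to both types, times

$$
1+2\sum_{k\ge1}(-1)^{bk}\frac{I_{kL}(x)}{I_0(x)}\cos(kL\theta),\qquad x=rR/\eta^2 .
$$

Suppose $r\le R+2\eta\sqrt\ell$. Because $\sqrt\ell=o(R)$ and $L=o(R^2)$, we have $x+L\le(1+o(1))R^2/\eta^2$. Hence $\rho(x)^2\le S^{-(1+\epsilon)^2+o(1)}$, and (A.6) gives $|q_0-q_1|/(q_0+q_1)\le3\rho(x)$ for large $S$.

The region $r>R+2\eta\sqrt\ell$ has probability at most $S^{-2}$ under either law. With $Q_s=(P_{s,0}+P_{s,1})/2$, it follows that

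$$
{\rm KL}(P_{s,b}\|Q_s)\le\chi^2(P_{s,b}\|Q_s)
=\mathbb E_{Q_s}\Big(\frac{q_0-q_1}{q_0+q_1}\Big)^2=o(1/S).
$$

Finally, $L=O(\ell^{5/4})$ and $n_0\ge cS\ell^3$, so the first term of (A.2) tends to zero. Lemma 5 and (A.7) give

$$
\mathfrak R\ge p\Delta^2/16\ge S^{-(1+\epsilon)^2/\kappa-o(1)}.
$$

Since $\epsilon$ was arbitrary, the proof is complete. ∎

### A.4 Proof of Theorem 3 (Gaussian kernel, fixed entity set)

The lower bound rests on a uniqueness statement for entire functions. Put

$$
q(x)=(N-3)e^{\tau x^2/2}-e^{-3\tau x^2/2}.
$$

For $N\ge4$, both $q$ and $q'$ are positive on $(0,\infty)$.

**Lemma 6 (Completeness along an arc).** *Let $\kappa\ge1$ and $\zeta_0>0$. Let $\Gamma$ be a nondegenerate arc of the curve $e^{\tau y^2/2}q(x)=\zeta_0$ in $(0,\infty)^2$. Suppose that $\psi\in L^2(N(\bar v,\eta^2I_2))$ for some $\bar v\in\mathbb R^2$, and that $F(v)=\mathbb E_{U\sim N(v,\eta^2I_2)}\psi(U)$ vanishes on $\Gamma$. Then $\psi=0$ almost everywhere.*

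*Proof.* *Growth.* Expanding $\psi$ in normalized Hermite polynomials gives

$$
F(v)=\sum_{k\in\mathbb N_0^2}c_k\frac{((v-\bar v)/\eta)^k}{\sqrt{k!}},\qquad\sum_k|c_k|^2=\|\psi\|^2<\infty .
$$

So $F$ extends to an entire function on $\mathbb C^2$. Cauchy–Schwarz, applied to the tail of the series, shows that

$$
|F(v)|=o\big(e^{\|v-\bar v\|^2/(2\eta^2)}\big)\qquad(\|v\|\to\infty). \tag{A.8}
$$

*Continuation along the complex curve.* Let $\Omega=\{x\in\mathbb C:q(x)\notin\{0,\zeta_0\}\}$, a connected open set. Over $\Omega$, the solutions of $e^{\tau y^2/2}q(x)=\zeta_0$ form an unramified covering with branches

$$
y=\pm\Big(\frac2\tau\log\frac{\zeta_0}{q(x)}+\frac{4\pi ik}\tau\Big)^{1/2},\qquad k\in\mathbb Z .
$$

The function $q-\zeta_0$ has a simple positive zero. A loop around it changes the sign of the branch that contains $\Gamma$. The function $q$ has simple zeros at the nonzero solutions of $e^{2\tau x^2}=1/(N-3)$. A loop around one of them shifts $k$ by one on every branch. Together these loops reach all branches. By the identity theorem, $F$ vanishes on the whole covering.

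*Division.* Fix a real $y>0$, and put $c_y=\zeta_0e^{-\tau y^2/2}\in(0,\zeta_0)$. Exclude the at most one value of $y$ for which $c_y=N-4$. Every solution of $q(x)=c_y$ lies in $\Omega$, so it is a zero of $F(\cdot,y)$. These solutions are the zeros of $E(x^2)$, where

$$
E(w)=(N-3)e^{\tau w}-c_ye^{\tau w/2}-e^{-\tau w},\qquad E(0)\ne0 .
$$

With $\xi=e^{\tau w/2}$, we have $\xi^2E=(N-3)\xi^4-c_y\xi^3-1$. This quartic is negative at both of its critical points, so all zeros of $E$ are simple.

The function $E$ has period $4\pi i/\tau$, and one term dominates as ${\rm Re}\,w\to\pm\infty$. Hence $|E(w)|\ge ce^{\tau|{\rm Re}\,w|}$ outside disjoint discs of a fixed small radius around its zeros.

Write

$$
F(x,y)e^{x\bar v_1/\eta^2}=H_0(x^2)+xH_1(x^2),
$$

with $H_0$ and $H_1$ entire. Both vanish at every zero of $E$. Since $1/(2\eta^2)=\tau/\kappa\le\tau$, (A.8) gives $H_i(w)=o(e^{\tau|w|})$. So $G=H_i/E$ is entire and tends to zero along the positive real axis. Using the maximum principle inside the discs, we get

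$$
|G(w)|\le Ce^{\tau(|w|-|{\rm Re}\,w|)}\qquad\text{for all }w\in\mathbb C. \tag{A.9}
$$

*Vanishing.* We use two classical facts [Levin, 1996]. First, the indicator $\limsup_{r\to\infty}r^{-1}\log|G(re^{i\theta})|$ of a nonzero entire function of exponential type is the support function of a nonempty compact convex set, and its maximum is the type. Second, an entire function of exponential type zero that is bounded on the real line is constant.

Suppose $G\not\equiv0$. By (A.9), every point $b$ of its convex set satisfies

$$
{\rm Re}(be^{-i\theta})\pm\tau\cos\theta\le\tau\quad\text{for all }\theta .
$$

Thus $|b+\tau|\le\tau$ and $|b-\tau|\le\tau$, which forces $b=0$. So $G$ has type zero. It is bounded on $\mathbb R$ by (A.9), and hence constant. Its limit along the positive axis is zero, a contradiction.

Therefore $F(\cdot,y)\equiv0$ for all but at most one $y>0$. It follows that $F\equiv0$, so every $c_k$ vanishes. ∎

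**Upper bound for $\kappa<1$.** Let $V\in\mathbb R^{N\times m}$ be the signal matrix of one view, and put $\Pi=I_N-\mathbf 1\mathbf 1^\top/N$. Define

$$
W(V)=\exp\{\tau\operatorname{tr}(V^\top\Pi V)\}\ge1 .
$$

Then

$$
W(V)k(v_j,v_{j'})=\exp\{\tau\operatorname{tr}(V^\top M_{jj'}V)\},\qquad
M_{jj'}=\Pi-(e_j-e_{j'})(e_j-e_{j'})^\top .
$$

All eigenvalues of $M_{jj'}$ lie in $\{0,1,-1\}$. In an orthonormal eigenbasis, the right side is a product of factors $e^{ax^2}$ with $a=\pm\tau$. The coordinates $x$ are observed as independent variables $Y\sim N(x,\eta^2)$.

For $2b\eta^2<1$, the Gaussian integral gives

$$
\mathbb Ee^{bY^2}=(1-2b\eta^2)^{-1/2}\exp\{bx^2/(1-2b\eta^2)\}. \tag{A.10}
$$

Hence $(1+2a\eta^2)^{-1/2}\exp\{aY^2/(1+2a\eta^2)\}$ is unbiased for $e^{ax^2}$. It has finite variance because $2|a|\eta^2=\kappa<1$. The variance is uniformly bounded over the class, since $\|\Pi V\|_F^2\le NB$.

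Multiply these estimators and average over views. This estimates $S^{-1}\sum_sW(V_s)K_s^{\rm sig}$ with mean squared Frobenius error $O(1/S)$. Now apply (A.1).

**Lower bounds.** In each view, take

$$
v_1=(x,y)/\sqrt2,\qquad v_2=(-x,y)/\sqrt2,\qquad v_3=\dots=v_N=0 .
$$

For small $(x,y)$, the moment and separation conditions hold. The map from $(x,y)$ to the signal matrix is a linear isometry, so the view has a sufficient statistic $U\sim N((x,y),\eta^2I_2)$.

The leading eigenvector is proportional to $(r,r,1,\dots,1)$ for some $r>0$. With $k_0=e^{-\tau(x^2+y^2)/2}$, the eigenvector equations are

$$
(1+e^{-2\tau x^2})r+(N-2)k_0=N\lambda r,\qquad2k_0r+N-2=N\lambda .
$$

Eliminating $\lambda$ gives

$$
\frac{N-2}r-2r=e^{\tau y^2/2}q(x)=:\zeta .
$$

The left side has strictly negative derivative in $r$. So views with the same $\zeta$ share their leading eigenvector. A small change $h$ in $\zeta$ turns that eigenvector through an angle of order $|h|$.

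Fix small $x_0,y_0>0$, and let $\zeta_0$ be the corresponding value. For $x$ in a short compact interval $I$ around $x_0$ and $\zeta$ near $\zeta_0$, put

$$
y(x,\zeta)=\{(2/\tau)\log(\zeta/q(x))\}^{1/2}.
$$

Let $\pi$ be uniform on $I$, and let $g$ be bounded with $\int g\,d\pi=0$. Draw $x$ independently in each view from $(1+hg)\pi$, and set $y=y(x,\zeta_0+h)$. For small $h$, every realization belongs to $\mathcal P_{\rm g}$. The sufficient statistics are independent with density

$$
p_h(u)=\int\varphi\big(u-(x,y(x,\zeta_0+h))\big)(1+hg(x))\,d\pi(x),
$$

where $\varphi$ is the $N(0,\eta^2I_2)$ density.

The mixture means stay in a compact set. Hence the first two derivatives of $p_h/p_0$ in $h$ are bounded by $C_ge^{C\|u\|}$, which lies in $L^2(p_0)$. Consequently

$$
\chi^2(p_h\|p_0)=h^2\|\dot\ell+\ell_g\|_{L^2(p_0)}^2+O(|h|^3).
$$

Here $\dot\ell$ is the score for $g=0$, and

$$
\ell_g(u)=p_0(u)^{-1}\int\varphi\big(u-(x,y(x,\zeta_0))\big)g(x)\,d\pi(x).
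$$

Suppose $\|\dot\ell+\ell_g\|_{L^2(p_0)}\le J$ for some $J>0$, and take $h=1/(2J\sqrt S)$. Then ${\rm KL}(p_h^{\otimes S}\|p_0^{\otimes S})\le1/4+o(1)$. Le Cam's two-point bound gives

$$
\liminf_{S\to\infty}S\,\mathfrak R(\mathcal P_{\rm g})\ge c/J^2, \tag{A.11}
$$

where $c$ does not depend on $g$. The choice $g=0$ proves $\mathfrak R\gtrsim1/S$ for every $\kappa$.

Now let $\kappa\ge1$. We claim that the functions $\ell_g$ are dense in the mean-zero subspace of $L^2(p_0)$. Let $\psi$ lie in that subspace and be orthogonal to every $\ell_g$. Jensen's inequality gives $p_0(u)\ge c\varphi(u-\bar v)$, where $\bar v$ is the mean of $p_0$. Thus $\psi\in L^2(N(\bar v,\eta^2I_2))$.

With $F$ as in Lemma 6, the continuous function $x\mapsto F(x,y(x,\zeta_0))$ is orthogonal in $L^2(\pi)$ to the constants and to every bounded centered $g$. So it vanishes on $I$, and Lemma 6 gives $\psi=0$. This proves the claim.

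Since $\dot\ell$ has mean zero, $J$ can be made arbitrarily small in (A.11). Hence $S\,\mathfrak R\to\infty$. ∎

**Remark 1 (Estimating the kernel entries).** For $\kappa<1/2$, (A.10) shows that, for two distinct entities,

$$
(1-2\kappa)^{-m/2}\exp\{-\tau\|u-u'\|^2/(1-2\kappa)\}
$$

is unbiased for $k(v,v')$. Its second moment is $(1-4\kappa^2)^{-m/2}k(v,v')^{2/(1+2\kappa)}$, so its variance is at most $(1-4\kappa^2)^{-m/2}-1+2\kappa$.

Use this kernel off the diagonal and keep the diagonal equal to one. When $\tau\sigma^2$ is bounded and $m$ is large, (A.1) then gives risk $O(1/(\gamma^2Sm))$ for all $N$, $S$ and $d$. So with known isotropic noise, the Gaussian bias term of ZRL can be removed in their high-dimensional regime without changing the order of the variance.

For $\kappa\ge1/2$, the entry $k(v_1,v_2)=e^{-2\tau x^2}$ violates the growth bound (A.8) in the imaginary direction. That bound holds for every $\kappa$, so this entry has no unbiased estimator of finite variance.

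### A.5 Proof of Corollary 4 (end-to-end risk)

Apply the second bound of Lemma 5. The construction in Section A.2 has $n_0\asymp N$ and $\Delta^2\ge c\mathcal E_*$. For $\kappa<1$, Step 2 of Section A.3 has $n_0\asymp N$ and $\Delta^2\ge c/S$. For $\kappa\ge1$, the polygon construction has $n_0/N=S^{-o(1)}$ and satisfies (A.7) for every $\epsilon>0$. ∎
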